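\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\D}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\R}{\mathbf{R}}\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}\newcommand{\I}{\mathbf{I}}\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Limits of the Group Structured Dirty Model\\ for Exact Coding with Gaussian Dictionaries}
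\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The group structured dirty model of Suo \textit{et al.} codes $T$ signals from one class as the sum of a row-sparse part and an entrywise sparse part, each with its own class-level penalty. We determine how much this split can reduce the signal dimension needed for exact recovery, compared with the better of the two parts used alone. The setting is noiseless. The code is fixed, and the dictionary is Gaussian with $C$ classes of $K$ atoms, where $CK\to\infty$ and $\log K/\log(CK)\to\gamma$. We first find the sharp recovery threshold of every code. We then show that the largest gain over all codes, with all models optimally tuned, is of order $\min\{T,\gamma^{-1/2}\}$. For $\gamma=1$, which includes any fixed number of classes, the largest gain lies between $2(1-1/T)^2$ and $2-1/T$. For $\gamma>0$, the limits on the gain already hold against one penalty that has no split and needs no tuning. Explicit codes give the matching examples.
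\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ignals} from one class tend to use some dictionary atoms in common and others individually. Suo, Dao, Srinivas, Monga and Tran \cite{suo} built this observation into Group Structured Dirty Dictionary Learning (GDDL). Its coding step has one penalty for shared atoms and one for private atoms, and both favor codes that stay inside a single class. Such a pair of penalties can be used in two ways:
\newline
\textit{(i)} A \emph{pure} model chooses one penalty and applies it to the whole code.
\newline
\textit{(ii)} The \emph{dirty} model splits the code into two parts and applies one penalty to each.

The theory in \cite{suo} covers only the single-task method, HiDL. In the experiments, GDDL is slightly ahead of HiDL on faces and behind it on objects. On synthetic data it does best at an intermediate level of sharing, which the authors leave for later analysis. We ask how large the advantage of the split can ever be. We study the coding step with a Gaussian dictionary, and we measure a model by the signal dimension it needs to recover a given code.

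\subsection{Recovery Thresholds for Pure Models}
Wainwright \cite{wain} found the sharp support recovery threshold of the Lasso for Gaussian designs. Obozinski \textit{et al.} \cite{owj} did the same for the $l_{1,2}$-norm when the tasks share a design. They also showed that, for the standard Gaussian ensemble, this norm never needs more samples than the Lasso. Negahban and Wainwright \cite{nw} treated the $l_{1,\infty}$-norm, with a sharp threshold for two tasks. A matrix form of the Gaussian min-max theorem has recently been applied to $l_{1,2}$ regression \cite{cgmt}.

For penalties with a class-level term, Sprechmann \textit{et al.} \cite{chilasso} introduced HiLasso and its collaborative version C-HiLasso, and gave sufficient conditions based on coherence. Cai \textit{et al.} \cite{czz} analyzed the sample complexity of the single-task version up to constant factors.

\subsection{Recovery Thresholds for Dirty Models}
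The closest earlier result is due to Jalali \textit{et al.} \cite{jalali}, who introduced the dirty model with an $l_{1,\infty}$ penalty on the shared part. Their sharp comparison concerns two tasks whose supports overlap in a fraction $\alpha$, with nearly equal magnitudes on the overlap. The split lowers the threshold constant from $\min\{2,4-3\alpha\}$ to $2-\alpha$, a gain of up to $3/2$. For the $l_{1,2}$ version without class-level terms, Janati \textit{et al.} \cite{janati} identified ranges of weights in which the model reduces to a pure one. The limits on combined penalties due to Oymak \textit{et al.} \cite{oymak} concern several norms applied to the same signal, rather than a split.

We know of no earlier sharp threshold for the four-weight model of \cite{suo}, and of no determination of its largest gain. The results in \cite{wain,owj,nw,jalali} allow noise and growing supports, which we do not. In return, we treat every code, any number of tasks, and the class structure.

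\subsection{Contributions and Paper Structure}
Let the dictionary be Gaussian with $C$ classes of $K$ atoms, let $\log K/\log(CK)\to\gamma$, and fix a code with $T$ tasks. We prove the following for noiseless coding.
\begin{itemize}
\item Exact recovery has a sharp threshold, given by a finite-dimensional convex problem (Theorem 2). Choosing the weights after seeing the dictionary does not lower the best threshold.
\item The threshold of the dirty model is at least that of the best pure model divided by $8\min\{T,\gamma^{-1/2}\}$. For $\gamma=1$ the divisor improves to $2-1/T$ (Theorem 3).
\item Neither bound can be improved much. Codes with equally many shared and private atoms per task approach a gain of $2$ as $T$ grows (Theorem 4). Codes built over the field with five elements give a gain of order $\min\{T,\gamma^{-1/2}\}$ (Theorem 5).
\end{itemize}

Section II sets up the models. Section III states the main theorem, derives the threshold and proves the limit on the gain. Section IV constructs the matching codes, and Section V concludes.

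\subsection{Notation}
Matrices are bold capitals. The $j$-th \emph{row} of a code or dual matrix $\W$ is $\vw_j\in\mathbb{R}^T$, and $\vd$ denotes a column of the dictionary. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Also $\|\bH\|_{1,2}=\sum_j\|\vh_j\|$ and $\|\bH\|_{1,1}=\sum_j\|\vh_j\|_1$. The matrix $\widehat\Z$ has rows $\vz_j/\|\vz_j\|$. The coordinate vectors are $\ve_t$, and $\one$ is the all-ones vector. An event holds with high probability (w.h.p.) if its probability tends to one.

\section{Structured Coding with a Gaussian Dictionary}
\subsection{Pure and Dirty Coding}
For weights $\lambda_1,\lambda_2>0$ and $\lambda_3,\lambda_4\ge0$, the two \emph{pure norms} are
\begin{equation}
N_1(\bH)=\lambda_1\|\bH\|_{1,2}+\lambda_3\|\bH\|_F,\qquad
N_2(\bH)=\lambda_2\|\bH\|_{1,1}+\lambda_4\|\bH\|_F,
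\end{equation}
and the \emph{dirty norm} is
\begin{equation}\label{eq:dirty}
N_{12}(\bH)=\min_{\A+\B=\bH}N_1(\A)+N_2(\B).
\end{equation}
Let $\D=[\D_1,\dots,\D_C]$ with $\D_c\in\mathbb{R}^{M\times K}$, and let $\X\in\mathbb{R}^{M\times T}$. With $N$ any of the three norms, the coding problem is
\begin{equation}\label{eq:code}
\min_{\bH}\ \sum_{c=1}^C N(\bH_c)\quad\text{s.t.}\quad \sum_{c=1}^C\D_c\bH_c=\X .
\end{equation}
For $N=N_{12}$ this is the coding step of GDDL \cite[(II.14)]{suo}, written in terms of $\bH=\A+\B$. For $N=N_2$ it is C-HiLasso.

Each pure norm is also a dirty norm. If $\lambda_3=\lambda_4$, then $\lambda_1=\lambda_2$ gives $N_{12}=N_1$, and $\lambda_1=\sqrt T\lambda_2$ gives $N_{12}=N_2$ (compare \cite{janati}).

\subsection{Dual Description}
Put $\nu_1(\vy)=\lambda_1\|\vy\|$, $\nu_2(\vy)=\lambda_2\|\vy\|_1$, $f_1=\lambda_3$, $f_2=\lambda_4$, and
\[
\nu_i^+(\vy)=\nu_i(\vy)+f_i\|\vy\| .
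\]
Let $L_1\subset\mathbb{R}^T$ be the Euclidean ball of radius $\lambda_1$, and let $L_2=[-\lambda_2,\lambda_2]^T$. Since $\nu_i$ is the support function of $L_i$,
\begin{equation}\label{eq:dist}
\dist(\vv,L_i)=\max_{\|\vy\|=1}\big(\vv^\top\vy-\nu_i(\vy)\big)_+ .
\end{equation}
The dual ball of a sum of norms is the sum of their dual balls. Hence the dual ball of $N_i$ is
\begin{equation}\label{eq:ball}
\cB_i=\Big\{\V:\ \sum_j\dist(\vv_j,L_i)^2\le f_i^2\Big\}.
\end{equation}
The dual ball of $N_{12}$ is $\cB_1\cap\cB_2$. We say that $N_i$ \emph{uses} the index $i$, and that $N_{12}$ uses both indices. Write $\cB$ for the dual ball of $N$, so that
\[
\partial N(\Z)=\{\W\in\cB:\langle\W,\Z\rangle=N(\Z)\}.
\]
Deleting rows or appending zero rows preserves membership in $\cB$. In particular, zero rows do not affect $N$.

Let $\Z=\A+\B$ be an optimal split in \eqref{eq:dirty}, and let $\W\in\partial N_{12}(\Z)$. The inequalities $\langle\W,\A\rangle\le N_1(\A)$ and $\langle\W,\B\rangle\le N_2(\B)$ add up to an equality, so $\W\in\partial N_1(\A)\cap\partial N_2(\B)$. The sum rule for subgradients then gives
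\begin{align}
\va_j\ne0&\ \Longrightarrow\ \vw_j=\lambda_1\frac{\va_j}{\|\va_j\|}+\lambda_3\frac{\va_j}{\|\A\|_F},\label{eq:subA}\\
b_{jt}\ne0&\ \Longrightarrow\ w_{jt}=\lambda_2\sgn b_{jt}+\lambda_4\frac{b_{jt}}{\|\B\|_F}.\label{eq:subB}
\end{align}
For a pure norm, the corresponding formula holds with $\A=\Z$ or $\B=\Z$. Conversely, if $\W\in\partial N_1(\A)\cap\partial N_2(\B)$ for some split of $\Z$, then $\W\in\partial N_{12}(\Z)$.

Finally, a nonzero part exhausts the allowance in \eqref{eq:ball}:
\begin{equation}\label{eq:budget}
\U\ne0,\ \ \W\in\partial N_i(\U)\ \Longrightarrow\ \sum_j\dist(\vw_j,L_i)^2=f_i^2 .
\end{equation}
Indeed, $f_i\|\U\|_F=\sum_j(\vw_j^\top\vu_j-\nu_i(\vu_j))\le\sum_j\dist(\vw_j,L_i)\|\vu_j\|$, and the Cauchy--Schwarz inequality applies.

\subsection{Signal Model}
A \emph{code} is a matrix $\Z\in\mathbb{R}^{s\times T}$ with no zero row. It is placed on a deterministic set $S$ of $s$ atoms of class $1$, so that $\X=\D_S\Z$. Let $\bH^0$ be $\Z$ padded with zero rows. The entries of $\D$ are independent $\mathcal N(0,1/M)$ variables, and the columns are not renormalized. The code is fixed, $C\ge2$, $K\ge s$, and the number of atoms $P=CK$ satisfies
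\begin{equation}\label{eq:regime}
P\to\infty,\qquad \frac{\log K}{\log P}\to\gamma\in[0,1],\qquad \frac{M}{2\log P}\to m\in(0,\infty).
\end{equation}
A fixed number of classes gives $\gamma=1$, and a fixed class size gives $\gamma=0$.

\section{Theoretical Analysis}
We compare the models one code at a time, and allow each model the best weights for that code.

\noindent\textbf{Definition 1:} \textit{A number $\Psi_\gamma(\Z;N)$ is the threshold of $\Z$ under $N$ if the following holds along every sequence satisfying \eqref{eq:regime}. When $m>\Psi_\gamma(\Z;N)$, w.h.p.\ $\bH^0$ is the unique solution of \eqref{eq:code}. When $m<\Psi_\gamma(\Z;N)$, w.h.p.\ it is not a solution.}

\noindent\textbf{Definition 2:} \textit{Let $\Psi^{\rm pure}_\gamma(\Z)$ be the infimum of the thresholds over both pure norms and their weights. Let $\Psi^{\rm dirty}_\gamma(\Z)$ be the infimum over all dirty norms. The gain of $\Z$ is $\Psi^{\rm pure}_\gamma(\Z)/\Psi^{\rm dirty}_\gamma(\Z)$. Its supremum over codes with at most $T$ columns is $G_\gamma(T)$.}

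We will see that the thresholds exist and are at least $1/T$. Since pure norms are dirty norms, every gain is at least one.

\subsection{Performance Analysis}
\noindent\textbf{Theorem 1:} \textit{In the model of Section II-C, for all $\gamma\in[0,1]$ and $T\ge1$,
\[
\frac1{3100}\min\{T,\gamma^{-1/2}\}\ \le\ G_\gamma(T)\ \le\ 8\min\{T,\gamma^{-1/2}\},
\]
where $0^{-1/2}=\infty$. Moreover,
\[
2(1-1/T)^2\le G_1(T)\le 2-1/T .
\]}

The upper bounds rest on two properties.

\noindent\textit{(i)} Threshold property: the threshold is determined by the best subgradient of $N$ at $\Z$.

\noindent\textit{(ii)} Comparison property: a good subgradient of any dirty norm forces one particular pure norm to have a good subgradient too.

The lower bounds come from the codes of Section IV, where the proof of Theorem 1 is completed.

\medskip
\textbf{Threshold property:} For $\W\in\mathbb{R}^{s\times T}$, let $\Phi_\gamma(\W)$ be the least $\phi$ such that
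\begin{align}
\gamma\|\W\vy\|^2&\le\phi\,\nu_i(\vy)^2,\label{eq:within}\\
\|\W\vy\|^2&\le\phi\,\nu_i^+(\vy)^2\label{eq:between}
\end{align}
for all $\vy\in\mathbb{R}^T$ and each index $i$ used by $N$. The first condition will exclude wrong atoms of the true class, and the second will exclude wrong classes. The function $\Phi_\gamma(\W)$ is continuous in $(\gamma,\W)$, convex in $\W$, and positive for $\W\ne0$.

\noindent\textbf{Theorem 2:} \textit{In the model of Section II-C, every code has a threshold under every pure or dirty norm, namely
\begin{equation}\label{eq:psi}
\Psi_\gamma(\Z;N)=\min_{\W\in\partial N(\Z)}\Phi_\gamma(\W).
\end{equation}
Furthermore, if $m<\Psi^{\rm dirty}_\gamma(\Z)$, then w.h.p.\ there is no dirty norm for which $\bH^0$ solves \eqref{eq:code}. The same holds with ``pure'' in place of ``dirty''.}

For $\gamma=1$ and the $l_{1,2}$-norm, \eqref{eq:psi} equals $\|\widehat\Z\|^2$, the sparsity-overlap function of \cite{owj}. The proof uses the least-squares dual certificate of \cite{fuchs,wain} and two Gaussian estimates. The second estimate is a version of the known fact that a random polytope contains a ball (see \cite{lprt}). We prove it with the constant that we need.

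\noindent\textbf{Lemma 1:} \textit{Let $\kappa>1$ and $\beta\in(0,1]$ with $\beta\ge\gamma$. For $c\le C$ and $j\le K$, let $\vg_{cj}$ be independent standard Gaussian vectors in $\mathbb{R}^T$, and put $u_{cj}=\|\vg_{cj}\|^2/(2\kappa\log P)$. Then w.h.p.
\[
u_{1j}\le\beta\ \text{ for all }j,\qquad\text{and}\qquad \sum_j(u_{cj}-\beta)_+\le1-\beta\ \text{ for all }c.
\]}

\noindent\textbf{Proof:} Fix $\tau\in(1,\kappa)$. Then $\mathbb E P^{\tau u_{cj}}=(1-\tau/\kappa)^{-T/2}=:c_0$. By Markov's inequality, the first claim fails with probability at most $c_0KP^{-\tau\beta}$. This tends to zero because $\tau\beta>\gamma$. If $\beta=1$, the second claim likewise fails with probability at most $c_0P^{1-\tau}$.

Let $\beta<1$ and $Y_c=\sum_j(u_{cj}-\beta)_+$. By independence,
\[
\mathbb E P^{\tau Y_c}\le(1+c_0P^{-\tau\beta})^K=1+O(KP^{-\tau\beta}).
\]
Markov's inequality for the nonnegative variable $P^{\tau Y_c}-1$ gives
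\[
\Pr(Y_c>1-\beta)\le\frac{O(KP^{-\tau\beta})}{P^{\tau(1-\beta)}-1}=O(KP^{-\tau}).
\]
The sum over the $C$ classes is $O(P^{1-\tau})$, which tends to zero. \hfill$\Box$

\noindent\textbf{Lemma 2:} \textit{Let $0<b<\beta\le1$, and take a deterministic set of $P^{\beta+o(1)}$ columns of $\D$. Then w.h.p., for every $\vr\in\mathbb{R}^M$, some column $\vd$ in the set satisfies $\vd^\top\vr\ge\sqrt{b/m}\,\|\vr\|$.}

\noindent\textbf{Proof:} Gaussian concentration gives $\Pr(\|\vd\|>1+t)\le e^{-Mt^2/2}$. So w.h.p.\ all $P$ columns have norm at most $\rho=1+\sqrt{2/m}$. Fix $b'\in(b,\beta)$ and put $\delta=(\sqrt{b'/m}-\sqrt{b/m})/\rho$. The unit sphere has a $\delta$-net with at most $(1+2/\delta)^M=P^{O(1)}$ points.

For a net point $\vr$, we have $\Pr(\vd^\top\vr\ge\sqrt{b'/m})=P^{-b'+o(1)}$. The probability that no column of the set reaches this level is at most $\exp(-P^{\beta-b'+o(1)})$. A union bound covers the net. Passing from the nearest net point to an arbitrary unit vector loses at most $\rho\delta$. \hfill$\Box$

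\medskip
\noindent\textbf{Proof of Theorem 2:} Let $\psi$ be the right side of \eqref{eq:psi}. Since $s$ is fixed and $M\to\infty$, we have $\D_S^\top\D_S\to\I$ in probability. Throughout, $i$ ranges over the indices used by $N$.

\noindent\textbf{Step 1 (a certificate when $m>\psi$):} Choose $\W\in\partial N(\Z)$ with $\Phi_\gamma(\W)<m$. If $\gamma>0$, put $\beta=\gamma$. If $\gamma=0$, take $\beta>0$ so small that $\Phi_\beta(\W)<m$. Choose $\kappa>1$ and $\theta\in(0,1)$ with $\kappa\Phi_\beta(\W)<\theta^2m$. Define
\[
\R=\D_S(\D_S^\top\D_S)^{-1}\W,\qquad \V_c=\D_c^\top\R .
\]
The rows of $\V_1$ indexed by $S$ form $\W$.

Condition on $\D_S$, and choose $\mathbf Q\in\mathbb{R}^{M\times T}$ with orthonormal columns whose span contains the range of $\R$. For atoms $\vd$ outside $S$, the vectors $\vg=\sqrt M\,\mathbf Q^\top\vd$ are independent and standard Gaussian. So Lemma 1 applies to the numbers $u=\|\vg\|^2/(2\kappa\log P)$. The row $\vv=\R^\top\vd$ satisfies
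\[
(\vv^\top\vy)^2\le\frac{\|\vg\|^2}{M}\|\R\vy\|^2\le u\,\frac{2\kappa\log P}{M}\,\|(\D_S^\top\D_S)^{-1}\|\,\|\W\vy\|^2 .
\]
Hence w.h.p., for all such atoms and all $\vy$,
\begin{equation}\label{eq:row}
\vv^\top\vy/\theta\le\sqrt u\,\min\{\nu_i(\vy)/\sqrt\beta,\ \nu_i^+(\vy)\}.
\end{equation}

If $u\le\beta$, then \eqref{eq:row} gives $\vv\in\theta L_i$. By Lemma 1 this covers all atoms of class $1$ outside $S$, so $\V_1\in\cB$.

Otherwise Lemma 1 gives $\beta<u\le1$. Put $\omega=(\sqrt u-\sqrt\beta)/(1-\sqrt\beta)\in(0,1]$, so that $\sqrt u=(1-\omega)\sqrt\beta+\omega$. The right side of \eqref{eq:row} is then at most
\[
(1-\omega)\nu_i(\vy)+\omega\nu_i^+(\vy)=\nu_i(\vy)+\omega f_i\|\vy\|.
\]
Since $\omega\le\sqrt u\le(\sqrt u+\sqrt\beta)/(1+\sqrt\beta)$, formula \eqref{eq:dist} yields
\[
\dist(\vv/\theta,L_i)^2\le\omega^2f_i^2\le\frac{u-\beta}{1-\beta}f_i^2 .
\]
Summing over a class and using Lemma 1, we get $\V_c\in\theta\cB$ for all $c\ge2$.

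\noindent\textbf{Step 2 (uniqueness):} Every feasible $\bH$ satisfies
\[
N(\Z)=\langle\R,\X\rangle=\sum_c\langle\V_c,\bH_c\rangle\le N(\bH_1)+\theta\sum_{c\ge2}N(\bH_c).
\]
Thus $\bH^0$ is a solution. Every solution has $\bH_c=0$ for $c\ge2$ and $\langle\V_1,\bH_1\rangle=N(\bH_1)$.

Suppose that $\bH_1$ has a nonzero row $\vh_j$ outside $S$. Row $j$ of $\V_1$ is interior to each $L_i$, so adding a small positive multiple of $\vh_j$ to it keeps $\V_1$ in $\cB$. The inner product with $\bH_1$ then exceeds $N(\bH_1)$, which is impossible. So $\bH$ is supported on $S$, and $\bH=\bH^0$ because $\D_S$ is injective.

\noindent\textbf{Step 3 (failure when $m<\psi$):} Choose $\eta\in(0,1)$ with $\xi:=\eta\sqrt{\eta\psi/m}>1$. Choose an integer $J\ge1$ with $J(\xi-1)^2\lambda_i^2>f_i^2$ for each $i$. We work on the intersection of three events, each of which holds w.h.p.:
\begin{itemize}
\item $\|\D_S\|\le1/\eta$.
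\item Lemma 2 holds with $\beta=1$ and $b=\eta$ for the atoms outside class $1$, of which there are at least $P/2$.
\item If $\gamma>0$, Lemma 2 holds with $\beta=\gamma$ and $b=\eta\gamma$ for each of $J$ disjoint sets of $\lfloor(K-s)/J\rfloor$ atoms of class $1$ outside $S$.
\end{itemize}

Suppose that $\bH^0$ solves \eqref{eq:code}. The optimality conditions give a matrix $\R$ such that $\D_c^\top\R\in\cB$ for all $c$ and $\W=\D_S^\top\R\in\partial N(\Z)$. Note that $\|\R\vy\|\ge\eta\|\W\vy\|$ for all $\vy$. Since $\Phi_\gamma(\W)\ge\psi$, there are an index $i$ and a unit vector $\vy$ for which one of two cases holds.

In the first case, $\|\W\vy\|\ge\sqrt\psi\,\nu_i^+(\vy)$. Then some atom outside class $1$ has $\vd^\top\R\vy\ge\xi\nu_i^+(\vy)$. Hence $\dist(\R^\top\vd,L_i)>f_i$, which contradicts \eqref{eq:ball}.

In the second case, $\gamma>0$ and $\|\W\vy\|\ge\sqrt{\psi/\gamma}\,\nu_i(\vy)$. Then $J$ atoms of class $1$ outside $S$ have $\vd^\top\R\vy\ge\xi\nu_i(\vy)$. Each of them has $\dist(\R^\top\vd,L_i)\ge(\xi-1)\lambda_i$. By the choice of $J$, this again contradicts \eqref{eq:ball}. Formula \eqref{eq:psi} is proved.

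\noindent\textbf{Step 4 (all weights at once):} Now let $\psi$ be $\Psi^{\rm dirty}_\gamma(\Z)$ or $\Psi^{\rm pure}_\gamma(\Z)$, and let $m<\psi$. Take the events of Step 3 with $J=1$. They do not depend on the weights.

Suppose that $\bH^0$ is a solution for some norm $N$ in the family. If $N$ is dirty and an optimal split of $\Z$ has a zero part, then $N(\Z)=N_i(\Z)$ for some $i$. Since $N\le N_i$, the matrix $\bH^0$ is also a solution for $N_i$, and we replace $N$ by $N_i$. In every case $\Psi_\gamma(\Z;N)\ge\psi$, and each index used by $N$ now has a nonzero part.

Repeat Step 3. Its first case is unchanged. By \eqref{eq:budget}, every row of $\D_1^\top\R$ outside $S$ must lie in $L_i$. So a single atom gives the contradiction in the second case. \hfill$\Box$

\medskip
\textbf{Comparison property:} For $\gamma\in(0,1]$, consider the pure norm
\[
N_*(\bH)=\sqrt\gamma\,\|\bH\|_{1,2}+(1-\sqrt\gamma)\|\bH\|_F .
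\]
Its weights depend only on the shape of the dictionary.

\noindent\textbf{Theorem 3:} \textit{For every $\gamma\in(0,1]$ and every code $\Z$ with $T$ columns,
\begin{equation}\label{eq:cap}
\Psi_\gamma(\Z;N_*)\le\Big(\sqrt{2-1/T}+(1-\sqrt\gamma)\sqrt{\min\{T,2\gamma^{-1/2}\}}\Big)^2\,\Psi^{\rm dirty}_\gamma(\Z).
\end{equation}
For $\gamma=0$, we have $\Psi^{\rm pure}_0(\Z)\le T\,\Psi^{\rm dirty}_0(\Z)$.}

The theorem follows from three lower bounds on the dirty threshold, none of which involves the weights.

\noindent\textbf{Lemma 3:} \textit{Let $N$ be a dirty norm, let $\W\in\partial N(\Z)$, and let $\phi=\Phi_\gamma(\W)$. Then}
\[
\text{(a)}\ \ \phi\ge\frac{\gamma\|\widehat\Z\|^2}{2-1/T},\qquad
\text{(b)}\ \ \phi\ge\frac{\max_j\|\vz_j\|^2}{2\|\Z\|_F^2},\qquad
\text{(c)}\ \ \phi\ge\frac1T .
\]

\noindent\textbf{Proof:} Fix an optimal split $\Z=\A+\B$. By \eqref{eq:subA} and \eqref{eq:subB}, each nonzero entry of $\A$ or $\B$ has the sign of the corresponding entry of $\W$. In particular $a_{jt}b_{jt}\ge0$, and both parts vanish wherever $\W$ does.

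\noindent\textbf{Step 1:} Fix a row and drop its index. Put $\mu=\min\{\lambda_1,\lambda_2\}$, $q=1-1/T$ and $\vr=\va/T+\vb$, so that $\vz=q\va+\vr$. If $\va\ne0$, then $\va$ is parallel to $\vw$ and $\|\vw\|\ge\lambda_1$. Therefore
\[
|\va^\top\vy|\le\|\va\|\,|\vw^\top\vy|/\lambda_1,\qquad \mu^2a_t^2\le\|\va\|^2w_t^2 .
\]
Also $|w_t|\ge\mu$ whenever $b_t\ne0$. Expanding $r_t^2$ gives
\begin{equation}\label{eq:weights}
\sum_{t:\,w_t\ne0}\frac{\mu^2r_t^2}{w_t^2}\le\frac{\|\va\|^2}{T}+\frac{2\va^\top\vb}{T}+\|\vb\|^2\le\|\vz\|^2-q\|\va\|^2 .
\end{equation}
For any $\vy$,
\[
|\vz^\top\vy|\le\sqrt q\,\|\va\|\cdot\frac{\sqrt q\,|\vw^\top\vy|}{\lambda_1}+\sum_{t:\,w_t\ne0}\frac{\mu|r_t|}{|w_t|}\cdot\frac{|w_ty_t|}{\mu}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:weights} now give
\[
\frac{(\vz^\top\vy)^2}{\|\vz\|^2}\le q\,\frac{(\vw^\top\vy)^2}{\lambda_1^2}+\sum_t\frac{w_t^2y_t^2}{\mu^2}.
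\]
Summing over the rows,
\[
\|\widehat\Z\vy\|^2\le q\,\frac{\|\W\vy\|^2}{\lambda_1^2}+\sum_ty_t^2\,\frac{\|\W\ve_t\|^2}{\mu^2}.
\]
By \eqref{eq:within}, $\gamma\|\W\vy\|^2\le\phi\lambda_1^2\|\vy\|^2$ and $\gamma\|\W\ve_t\|^2\le\phi\mu^2$. Hence $\gamma\|\widehat\Z\vy\|^2\le(q+1)\phi\|\vy\|^2$, which is (a).

\noindent\textbf{Step 2:} Let $(\U,i)$ be $(\A,1)$ or $(\B,2)$, and let $\vu_j\ne0$. By \eqref{eq:subA}, \eqref{eq:subB} and \eqref{eq:between},
\[
\frac{\|\vu_j\|}{\|\U\|_F}\,\nu_i^+(\vu_j)\le\nu_i(\vu_j)+f_i\frac{\|\vu_j\|^2}{\|\U\|_F}=\vw_j^\top\vu_j\le\|\W\vu_j\|\le\sqrt\phi\,\nu_i^+(\vu_j).
\]
So $\|\vu_j\|\le\sqrt\phi\,\|\U\|_F$ for every $j$. Since $\langle\A,\B\rangle\ge0$,
\[
\|\vz_j\|\le\sqrt\phi\,(\|\A\|_F+\|\B\|_F)\le\sqrt{2\phi}\,\|\Z\|_F ,
\]
which is (b).

\noindent\textbf{Step 3:} Choose $(\U,i)$ as above with $\U\ne0$. The matrix $\W\U^\top$ has rank at most $T$, and its columns are $\W\vu_j$. By \eqref{eq:between} and the triangle inequality,
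\[
N_i(\U)=\operatorname{tr}(\W\U^\top)\le\sqrt T\,\|\W\U^\top\|_F\le\sqrt{T\phi}\,\Big(\sum_j\nu_i^+(\vu_j)^2\Big)^{1/2}\le\sqrt{T\phi}\,N_i(\U).
\]
This is (c). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem 3:} Put $\phi=\Psi^{\rm dirty}_\gamma(\Z)$ and $\zeta=\|\Z\|/\|\Z\|_F\le1$. The three bounds of Lemma 3 pass to the infimum $\phi$.

Let $\gamma>0$. The matrix $\W_*=\sqrt\gamma\,\widehat\Z+(1-\sqrt\gamma)\Z/\|\Z\|_F$ lies in $\partial N_*(\Z)$. For $N_*$, conditions \eqref{eq:within} and \eqref{eq:between} coincide, and $\Phi_\gamma(\W_*)=\|\W_*\|^2$. Thus
\begin{equation}\label{eq:star}
\sqrt{\Psi_\gamma(\Z;N_*)}\le\sqrt\gamma\,\|\widehat\Z\|+(1-\sqrt\gamma)\,\zeta .
\end{equation}
By (a), the first term is at most $\sqrt{(2-1/T)\phi}$. By (c), $\zeta^2\le T\phi$. Finally, $\Z=\operatorname{diag}(\|\vz_j\|)\widehat\Z$, so (a) and (b) give
\[
\zeta^2\le\zeta\le\frac{\max_j\|\vz_j\|}{\|\Z\|_F}\,\|\widehat\Z\|\le\sqrt{2\phi}\,\sqrt{2\phi/\gamma}=2\gamma^{-1/2}\phi .
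\]
This proves \eqref{eq:cap}.

For $\gamma=0$, use $N_1$ with $\lambda_1=\epsilon$ and $\lambda_3=1-\epsilon$. Its threshold is at most $(\epsilon\|\widehat\Z\|+\zeta)^2$, which tends to $\zeta^2\le T\phi$ as $\epsilon\to0$. \hfill$\Box$

\subsection{Remark}
If $C\le K$, then $\gamma\ge1/2$ and the factor in \eqref{eq:cap} is less than $3.7$, whatever the number of tasks. By the last part of Theorem 2, no rule for selecting the four weights, including cross-validation, can escape this limit.

For $T=1$, Theorem 2 also covers the coding step of HiDL. With the penalty $(1-\lambda)\|\cdot\|_1+\lambda\|\cdot\|$ on each class and $0\le\lambda<1$, the threshold of $\vz\in\mathbb{R}^s$ is
\[
\Big\|(1-\lambda)\sgn\vz+\lambda\frac{\vz}{\|\vz\|}\Big\|^2\max\Big\{1,\frac{\gamma}{(1-\lambda)^2}\Big\}.
\]
For $\gamma>0$, this is nonincreasing up to $\lambda=1-\sqrt\gamma$ and increasing afterwards, so one weight is optimal for all codes. For $s\ge2$ and $\gamma<1$, a small class-level term strictly lowers the threshold. The sufficient condition of \cite[Lemma 3]{suo} becomes stricter when that term is added, but it concerns all signals of a deterministic subspace at once.

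Exact recovery implies the perfect block structure studied in \cite{suo}. When $K\le M$, the sub-dictionaries almost surely have full column rank, as assumed there, and the two notions are equivalent. For $\gamma>0$ the sub-dictionaries are overcomplete. Our failure statements then concern the code, and they do not rule out a correct class label.

\section{Extremal Codes}
We now give two families of codes on which the split comes close to the limits of Theorem 3. Each threshold is computed for a fixed code, and only afterwards does the code grow.

\subsection{Balanced Shared and Private Atoms}
\textbf{Construction:} Let $\Z$ consist of $n_1$ copies of the row $\one$ and $n_2$ copies of each of the rows $\ve_1,\dots,\ve_T$. Each task uses $n_1$ shared atoms and $n_2$ private atoms.

\noindent\textbf{Theorem 4:} \textit{Fix $\gamma\in(0,1]$ and $T\ge3$. Let $n_1,n_2\to\infty$ with $n_1/(n_1+n_2)\to\alpha\in(0,1)$. Then}
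\[
\frac{(1-1/T)^2}{\max\{\alpha,1-\alpha\}}-o(1)\le\frac{\Psi^{\rm pure}_\gamma(\Z)}{\Psi^{\rm dirty}_\gamma(\Z)}\le\frac1{\max\{\alpha,1-\alpha\}}+o(1).
\]

\noindent\textbf{Proof:} Let $\mathbf\Pi=\one\one^\top/T$.

\noindent\textbf{Step 1 (pure norms):} We have $\widehat\Z^\top\widehat\Z=n_1\mathbf\Pi+n_2\I$, so $\|\widehat\Z\|^2=n_1+n_2$. By \eqref{eq:subA}, the subgradient of $N_1$ is $\widehat\Z$ with each row multiplied by at least $\lambda_1$. By \eqref{eq:subB}, each column of a subgradient of $N_2$ has $n_1+n_2$ entries that are at least $\lambda_2$. In both cases \eqref{eq:within} forces $\phi\ge\gamma(n_1+n_2)$. Together with \eqref{eq:star}, this gives
\[
\Psi^{\rm pure}_\gamma(\Z)=(1+o(1))\,\gamma(n_1+n_2).
\]

\noindent\textbf{Step 2 (every dirty norm):} Take a subgradient $\W$, an optimal split $\A+\B$, and a row $\vz$ that occurs $n$ times. Each copy $j$ satisfies $\vw_j^\top\vz\ge c_j:=\nu_1(\va_j)+\nu_2(\vb_j)>0$. For the copy with the smallest $c_j$, condition \eqref{eq:within} gives
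\[
\sqrt n\,c_j\le\|\W\vz\|\le\|\W\va_j\|+\|\W\vb_j\|\le\sqrt{\Phi_\gamma(\W)/\gamma}\;c_j .
\]
Hence $\Psi^{\rm dirty}_\gamma(\Z)\ge\gamma\max\{n_1,n_2\}$.

\noindent\textbf{Step 3 (a good dirty norm):} Put the shared rows in $\A$ and the private rows in $\B$. Give $\W$ the row $\one/\sqrt T$ at each shared atom, and the row $\ve_t-\one/T$ at each private atom of task $t$. Then
\[
\W^\top\W=n_1\mathbf\Pi+n_2(\I-\mathbf\Pi),\qquad \|\W\|^2=\max\{n_1,n_2\}.
\]
Choose
\[
\lambda_3=\lambda_4=\gamma^{-1/2},\qquad\lambda_1=1-\frac{\lambda_3}{\sqrt{n_1}},\qquad\lambda_2=1-\frac1T-\frac{\lambda_4}{\sqrt{Tn_2}} .
\]
Since $T\ge3$, we have $\lambda_1\ge\sqrt{1-1/T}$ and $\lambda_2\ge1/\sqrt T$ for large $n_1,n_2$. So the private rows of $\W$ lie in $L_1$, and the shared rows lie in $L_2$. The two sums in \eqref{eq:ball} equal $n_1(1-\lambda_1)^2=\lambda_3^2$ and $Tn_2(1-1/T-\lambda_2)^2=\lambda_4^2$. Moreover,
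\[
\langle\W,\A\rangle=n_1\sqrt T=N_1(\A),\qquad\langle\W,\B\rangle=(T-1)n_2=N_2(\B).
\]
Thus $\W\in\partial N_{12}(\Z)$. With $\mu=\min\{\lambda_1,\lambda_2\}\le1$, both \eqref{eq:within} and \eqref{eq:between} hold for $\phi=\gamma\|\W\|^2/\mu^2$. Since $\mu\to1-1/T$, the theorem follows. \hfill$\Box$

\textbf{Remark:} For large $T$, the gain is close to $2$ at $\alpha=1/2$ and close to $1$ at both ends. This parallels the observation in \cite[Section IV-B]{suo} that GDDL is most useful at an intermediate level of sharing, although that experiment used learned dictionaries and a different criterion.

\subsection{Unbounded Gain with Many Classes}
In the next construction, both the code and its sign pattern have positive mean. Every pure subgradient therefore has a large constant component. The dirty subgradient can shrink the largest entries just enough to cancel that component.

\textbf{Construction:} Let $T=5^d$ and $4\le k\le(5^d-1)/4$. Choose nonzero $x_1,\dots,x_k\in\mathbb F_5^d$ on distinct lines through the origin, and index the tasks by $t\in\mathbb F_5^d$. Define $k\times T$ matrices by
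\[
\begin{array}{c|rrrrr}
x_j\cdot t&0&1&2&3&4\\\hline
w_{jt}=a_{jt}&6&1&1&-4&-4\\
b_{jt}&35&0&0&0&0\\
z_{jt}&41&1&1&-4&-4
\end{array}
\]
so that $\Z=\A+\B$. We use the standard fact that, for uniformly random $t$, the values $x_j\cdot t$ are uniform and pairwise independent.

\noindent\textbf{Theorem 5:} \textit{For this code and every $\gamma\in[0,1]$,
\[
\Psi^{\rm pure}_\gamma(\Z)\ge\frac17,\qquad\Psi^{\rm dirty}_\gamma(\Z)\le\max\Big\{\frac{9\gamma k}{4},\frac{35}{2k}\Big\}.
\]
In particular, if $\gamma k^2\le7$, the gain is at least $2k/245$.}

\noindent\textbf{Proof:}

\noindent\textbf{Step 1 (pure norms):} Each row of $\Z$ has mean $7$, mean square $343$ and mean sign $1/5$. For the unit vectors $\vu=\one/\sqrt k\in\mathbb{R}^k$ and $\vy=\one/\sqrt T\in\mathbb{R}^T$,
\[
\frac{\vu^\top\Z\vy}{\|\Z\|_F}=\frac1{\sqrt7},\qquad
\vu^\top\widehat\Z\vy=\sqrt{\frac k7},\qquad
\vu^\top(\sgn\Z)\vy=\frac{\sqrt{kT}}5\ge\frac{\|\vy\|_1}{\sqrt7},
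\]
where the last inequality uses $k\ge4$. As $\Z$ has no zero entry, \eqref{eq:subA} and \eqref{eq:subB} determine the subgradient $\W_i$ of $N_i$ at $\Z$. For both $i$, we get $\|\W_i\vy\|\ge\vu^\top\W_i\vy\ge\nu_i^+(\vy)/\sqrt7$. By \eqref{eq:between}, the threshold is at least $1/7$.

\noindent\textbf{Step 2 (a dirty subgradient):} Each row of $\W$ has mean $0$ and mean square $14$. Pairwise independence gives $\W\W^\top=14T\,\I$. Choose
\[
\lambda_1=\tfrac12\sqrt{14T},\qquad\lambda_2=4,\qquad\lambda_3=\tfrac12\sqrt{14Tk},\qquad\lambda_4=2\sqrt{kT/5}.
\]
Each row of $\W$ is at distance $\lambda_1$ from $L_1$, and $k\lambda_1^2=\lambda_3^2$. Exactly $kT/5$ entries lie outside $[-4,4]$, each by $2$, and $4kT/5=\lambda_4^2$. So $\W\in\cB_1\cap\cB_2$. Also
\[
\langle\W,\A\rangle=14kT=N_1(\A),\qquad\langle\W,\B\rangle=42kT=N_2(\B).
\]
Hence $\W\in\partial N_{12}(\Z)$.

\noindent\textbf{Step 3 (its value):} We have $\|\W\|^2=14T=4\lambda_1^2$. The columns of $\W$ have norm at most $6\sqrt k$, so $\|\W\vy\|\le6\sqrt k\,\|\vy\|_1$ for all $\vy$. Thus \eqref{eq:within} holds with $\phi=\gamma\max\{4,9k/4\}=9\gamma k/4$. Since $\lambda_3\ge\lambda_4$, condition \eqref{eq:between} holds with $\phi=14T/\lambda_4^2=35/(2k)$. If $\gamma k^2\le7$, the second value is the larger one. \hfill$\Box$

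\subsection{Proof of Theorem 1}
Put $x=\min\{T,\gamma^{-1/2}\}\ge1$. The bounds of Theorem 3 are nondecreasing in $T$, so they apply to all codes with at most $T$ columns. The factor in \eqref{eq:cap} is at most $(\sqrt2+\sqrt{2x})^2\le8x$, and it equals $2-1/T$ at $\gamma=1$. For $\gamma=0$, the gain is at most $T=x$.

The bound $G_1(T)\ge2(1-1/T)^2$ follows from Theorem 4 with $\alpha=1/2$ when $T\ge3$, and from $G_1(T)\ge1$ otherwise.

If $x<100$, then $G_\gamma(T)\ge1\ge x/3100$. If $x\ge100$, choose $d$ with $5^d\le T<5^{d+1}$, and put $k=\lceil x/25\rceil$. Then $4\le k\le5^{d-1}\le(5^d-1)/4$ and $\gamma k^2\le\gamma x^2\le1$. Theorem 5 gives $G_\gamma(T)\ge2k/245\ge x/3100$. \hfill$\Box$

\section{Conclusion}
For noiseless recovery of a fixed code with a large Gaussian dictionary, the split in the group structured dirty model can reduce the required dimension by a factor of order $\min\{T,\gamma^{-1/2}\}$, and by no more. With a fixed number of classes the factor is below $2$, and $2$ is the best constant valid for all $T$. A large gain requires many tasks, together with a number of classes that exceeds a large power of the class size.

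We have not optimized the constants in the general bound, and the exact value of $G_\gamma(T)$ remains open. The analysis does not cover noise, supports that grow with the dictionary, or learned dictionaries. It would also be useful to know the gain when $\gamma>0$ and only the class label has to be correct.

\end{document}
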